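# THE PRICE OF RANDOM LINKS: OPTIMAL WEIGHTS AND THE EXACT-AVERAGING THRESHOLD IN TIERED GOSSIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tiered Gossip Learning (TGL) mixes the models of $n$ leaves through three sparse, randomly sampled stages, averaging uniformly at each. The product of the stages can be dense, with many paths between every two leaves. We ask whether better weights on the same links can bring this product closer to the exact average that a federated server computes. The answer depends on the relay load $b$. If $b=o(\sqrt n/\log^5 n)$ and the gossip budget tends to infinity, uniform weights are optimal up to a factor $1+o(1)$ among all row-stochastic weights, even those chosen after all links are known. At load $O(\sqrt n\log n)$, the optimal error can drop to zero. Designed links achieve this at load $n^{1/3}$. For weights that cannot anticipate future links, we prove a bound for every number of hops $h$, with a sharp constant. For fixed odd $h$, the exact-averaging threshold is $n^{2/(h+1)+o(1)}$, against $n^{1/h}$ for designed links. Thus, at a load where a designed network needs $\ell$ hops, a sampled one needs $2\ell-1$.

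## 1 INTRODUCTION

Collaborative training repeatedly averages models held by different devices. Federated Learning (FL) (McMahan et al., 2017) computes this average exactly, through a server that communicates with everyone. Peer-to-peer methods distribute that load. Some keep exactness by following a common schedule of links (Delvenne et al., 2009; Takezawa et al., 2023). Others, such as Epidemic Learning (De Vos et al., 2023), let nodes draw their partners at random and accept an error.

Tiered Gossip Learning (TGL; Anonymous), whose protocol also appears in Sharma et al. (2025), reduces this error by composing three random stages. Relays poll leaves, relays gossip, and leaves poll relays. Its authors explain the gain by the density of the product of the three sparse mixing matrices. They prove a contraction factor $\beta_{TGL}\approx 1/(b_{lr}b_{rr}b_{rl})$ in terms of the three sampling budgets.

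Density suggests that more may be possible. With relay load just above $n^{1/3}$, three stages can connect every leaf to every other. At load $n^{0.49}$, each pair can be joined by about $n^{0.47}$ paths. The remaining error comes from fluctuations in the total weight of these paths, and changing weights adds no model exchanges. *Can the sampled links be reweighted so that TGL becomes FL, or at least comes closer to it?*

We show that reweighting gains asymptotically nothing until the load is near $\sqrt n$, and that it can then remove the whole error. The paper makes three contributions.

1. **Uniform weights are optimal for TGL** (Theorem 4.3). The bound has the sharp leading constant and holds against an optimizer that sees all three stages in advance.
2. **A bound for every depth** (Theorem 4.4). It covers arbitrary layer sizes and every rule that chooses weights from the links sampled so far.
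3. **Matching constructions** (Theorem 4.5). They locate the threshold for every odd depth. They also show that push-sum is asymptotically optimal among such rules on flat random gossip, below the threshold.

## 2 BACKGROUND AND RELATED WORK

**Related Work.** Weight optimization is classical for fixed graphs (Xiao & Boyd, 2004) and for randomly switching ones (Jakovetić et al., 2010). These works solve convex problems about one step. Srivastava & Trevisan (2018) limit what weights can do for the spectrum of one sparse graph. Nguyen & He (2026) show that uniform weights optimize a particular convergence bound. Such results do not control a product of separately weighted factors, which can equal the averaging matrix although every factor is far from it.

Exact sparse factorizations are known for designed supports (Delvenne et al., 2009; Takezawa et al., 2023; Jiang et al., 2024). The closest impossibility result is that of Hendrickx et al. (2014). They give a ten-node graph of diameter two on which two steps cannot average exactly, even with signed weights. Gathering at one node and redistributing takes twice the radius (Georgopoulos, 2011). On random links, push-sum converges geometrically (Kempe et al., 2003; Gerencsér & Kornyik, 2023), and Chen & Pandurangan (2010) bound the number of messages that address-oblivious aggregation needs. For arbitrary weights on a product of sampled stages, we know no earlier error bound beyond counting paths (Lemma A.2), which is vacuous once the product is dense.

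Our proof adapts several existing ideas. Centered path counts serve as test statistics in community detection (Mossel et al., 2018). Sparsifying by sampling is Maurey's method (Pisier, 1981). Union bounds over short descriptions underlie the container method (Balogh et al., 2015; Saxton & Thomason, 2015) and the minrank bound of Golovnev et al. (2018). Kozma & Samotij (2023) control lower tails by revealing a small sample of edges.

**Background.** Write $J=\mathbf 1\mathbf 1^\top/n$ for the averaging matrix and $M[i]$ for row $i$ of $M$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Logarithms are natural, and $C$ denotes absolute constants that may vary.

**Averaging Error.** For a row-stochastic $n\times n$ matrix $W$, define
$$\operatorname{err}(W)=\tfrac1n\|W-J\|_F^2,\qquad\text{so that}\qquad \|W\|_F^2=1+n\operatorname{err}(W).\tag{1}$$
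This is the mean squared distance to the true average for independent, centered inputs of unit variance. It is also an optimization error. With losses $f^{(i)}(x)=\frac12\|x-e_i\|^2$, their mean $F$, and step size one, a round ends with $\frac1n\sum_i\|\nabla F(x^{(i)})\|^2=\operatorname{err}(W)$.

## 3 DESIGN OF REWEIGHTED TIERED GOSSIP

A *sampled network* has layers of sizes $n_0,\dots,n_h$, with $n_0=n_h=n\ge2$. Stage $t$ has a link matrix $G_t\in\{0,1\}^{n_t\times n_{t-1}}$, whose rows are receivers. Each stage has a budget $s\ge1$ and is of one of two kinds. All choices are independent across nodes and stages.

**Polling Stage.** Each receiver chooses a uniform set of $s$ senders. Put $p_t=s/n_{t-1}$, $\bar G_t=p_t\mathbf 1\mathbf 1^\top$ and $d_t=s$.

**Gossip Stage.** Here $n_t=n_{t-1}$. Each node keeps its model and sends it to a uniform set of $s$ others. Put $p_t=s/(n_t-1)$, $\bar G_t=p_t(\mathbf 1\mathbf 1^\top-I)$ and $d_t=s+1$.

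The mean in-degree is $d_t$, and the mean out-degree is $d_t'=d_tn_t/n_{t-1}$. The *load* and the expected number of paths into an output are
$$b=\max_t\max\{d_t,d_t'\},\qquad D=\prod_t d_t=\prod_t d_t'.$$
TGL is the sequence polling, gossip, polling, with $n_r$ relays and budgets $b_{lr},b_{rr},b_{rl}$. For $n_r\le n$, its load is $b=\max\{b_{lr},\,b_{rr}+1,\,nb_{rl}/n_r\}$. Uniform averaging at each receiver gives its mixing matrix $W_{TGL}$.

Algorithm 1 states the push-sum weights of Kempe et al. (2003) in this notation.

---
**Algorithm 1** Mass-weighted mixing

**Init:** every leaf has mass $1$.

**for** $t=1$ to $h$ **do**
1. Sample $G_t$.
2. Each sender divides its mass equally among its outgoing links.
3. Each receiver averages the incoming models in proportion to their masses, and keeps the total mass.

---

**The Funnel.** For $h=2k+1\ge3$, let $r=n^{1/(k+1)}$ and $n_t=n_{h-t}=\lceil n/r^t\rceil$ for $0\le t\le k$. The first $k$ stages poll with budget $\min\{n_{t-1},\lceil 6r\log n\rceil\}$. The middle stage gossips with budget $n_k-1$. The last $k$ stages poll with budget one. This is a sampled form of gathering and redistributing. For $k=1$ it is a TGL configuration with $\lceil\sqrt n\rceil$ relays.

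## 4 THEORETICAL ANALYSIS

The first assumption applies throughout. The second is needed only for Theorem 4.4.

**Assumption 4.1** (Stochastic Weights). Each $W_t$ is nonnegative, has unit row sums, and vanishes where $G_t$ does. We write $W=W_h\cdots W_1$. For given links, $\mathrm{OPT}$ is the minimum of $\operatorname{err}(W)$ over all such weights.

**Assumption 4.2** (Causality). Each $W_t$ is a function of $G_1,\dots,G_t$ and of a random seed independent of all links.

Causality permits identifiers, unlimited headers and a central controller. It excludes only knowledge of links that have not yet been drawn.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For every TGL configuration with $2\le n_r\le n$ and $\varepsilon:=Cb\log^5n/\sqrt n\le1$,*
$$\frac{1-\varepsilon}{b_{lr}(b_{rr}+1)b_{rl}}\ \le\ \mathbb E\,\mathrm{OPT}\ \le\ \mathbb E\operatorname{err}(W_{TGL})\ \le\ \frac{1+\varepsilon}{b_{lr}b_{rr}b_{rl}},$$
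*and $\Pr[\mathrm{OPT}=0]\le C/n$.*

If $\varepsilon\to0$ and $b_{rr}\to\infty$, both ends are $(1+o(1))\beta_{TGL}$. So this factor, derived for uniform averaging, is the best averaging error that the links permit.

For the next result, put $\Delta=C_0b\log n$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 4.4.** *In any sampled network with $\kappa:=(h+1)\Delta^{(h+1)/2}/n\le1$, all causal weights satisfy*
$$\mathbb E\operatorname{err}(W)\ge\frac{(1-\sqrt\kappa)^2}{D},\qquad \Pr[W=J]\le\kappa^2.$$

**Theorem 4.5** (Sharpness).

*(a) On the funnel, the load is $O(n^{2/(h+1)}\log n)$, and Algorithm 1 gives $W=J$ with probability at least $1-k/n^2$.*

*(b) In TGL with $n_r=n$ and all three budgets equal to $s\ge10\sqrt n\log n$, we have $\mathrm{OPT}=0$ with probability $1-o(1)$.*

*(c) If all stages are gossip stages of budget $s$, with $\kappa\le1$ and $h^2\log n=o(s)$, then Algorithm 1 gives $\mathbb E\operatorname{err}(W)\le(1+o(1))/D$.*

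Both lower bounds test $W-J$ against one matrix that does not depend on the weights. Lemmas A.1 and A.2 bound its size. Lemma A.3 bounds its correlation with causal weights, and Lemmas A.4 and A.5 remove causality for TGL. Appendix A gives an overview and Appendix B the proofs.

## 5 EVALUATION

**Setup.** Our comparison is analytical, and we ran no experiments. The metric is the least load that allows exact averaging with high probability.

**Baselines.** For $n=b^h$, a designed network labels nodes by $h$ digits in base $b$ and averages over one digit per stage. Counting paths shows that no smaller maximum degree suffices.

Table 1: Least load for exact averaging, up to powers of $\log n$, for fixed $h$.

| Network | Designed links | Sampled links | Weights covered by the lower bound |
|---|---|---|---|
| TGL's three stages | $n^{1/3}$ | $n^{1/2}$ | all stochastic weights |
| $h$ stages, $h\ge3$ odd | $n^{1/h}$ | $n^{2/(h+1)}$ | all causal stochastic weights |

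**Results.** Table 1 follows from the three theorems. At load $n^{1/\ell}\log^2 n$, with $\ell\ge2$ a fixed integer, a designed network needs $\ell$ hops. A causal sampled network needs exactly $2\ell-1$.

The transition is abrupt even within one family. Take $n_r=n$ and all budgets $n^\alpha$. For $0<\alpha<1/2$, the expected optimum is $(1+o(1))n^{-3\alpha}$, and nothing changes at $\alpha=1/3$, where the product becomes dense. For $1/2<\alpha<1$, the optimum is zero with high probability, although every stage is still sparse.

## 6 DISCUSSION

Below the threshold, TGL's averaging error can be reduced substantially only by changing the links or leaving the class of stochastic weights. At the threshold, $\lceil\sqrt n\rceil$ relays and one extra scalar per message reproduce a federated round with high probability.

The results have limits. They are asymptotic, and the logarithmic factors make them uninformative for a few hundred leaves. They improve on path counting when $D$ is of order $n$ or larger. For even $h$, they place the causal threshold only between $n^{2/(h+1)}$ and $n^{2/h}$, up to logarithms. We do not know whether signed weights help, or whether causality can be dropped beyond three stages.

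## REFERENCES

- Anonymous. Tiered Gossip Learning: Communication-frugal and scalable collaborative learning. Manuscript.
- J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- J.-Y. Chen, G. Pandurangan. Optimal gossip-based aggregate computation. arXiv:1001.3242, 2010.
- J.-C. Delvenne, R. Carli, S. Zampieri. Optimal strategies in the average consensus problem. *Systems Control Lett.*, 2009.
- M. De Vos et al. Epidemic Learning: Boosting decentralized learning with randomized communication. *NeurIPS*, 2023.
- U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.
- L. Georgopoulos. *Definitive Consensus for Distributed Data Inference*. PhD thesis, EPFL, 2011.
- B. Gerencsér, M. Kornyik. Low complexity convergence rate bounds for the synchronous gossip subclass of push-sum algorithms. arXiv:2307.06157, 2023.
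- A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. *IEEE Trans. Inf. Theory*, 2018.
- J. Hendrickx, R. Jungers, A. Olshevsky, G. Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. *Automatica*, 2014.
- D. Jakovetić, J. Xavier, J. Moura. Weight optimization for consensus algorithms with correlated switching topology. *IEEE Trans. Signal Process.*, 2010.
- X. Jiang, E. Nguyen, C. Uribe, B. Ying. Sparse factorization of the square all-ones matrix of arbitrary order. arXiv:2401.14596, 2024.
- D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. *FOCS*, 2003.
- G. Kozma, W. Samotij. Lower tails via relative entropy. *Ann. Probab.*, 2023.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
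- T. Nguyen, T. He. Optimizing stochastic gradient push under broadcast communications. arXiv:2604.15549, 2026.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- A. Sharma et al. Hubs and Spokes Learning: Efficient and scalable collaborative machine learning. arXiv:2504.20988, 2025.
- N. Srivastava, L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.
- Y. Takezawa et al. Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence. *NeurIPS*, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- L. Xiao, S. Boyd. Fast linear iterations for distributed averaging. *Systems Control Lett.*, 2004.

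## A APPENDIX - PROOF SKETCH

Put $H_t=G_t-\bar G_t$ and $Z_t=H_t\cdots H_1$, with $Z_0=I$. The entry $Z_h(i,j)$ is a centered count of the paths from $j$ to $i$, so its mean over all pairs is close to zero.

Now pick an output $i$ and follow the weights backward to an input $j$. This pair is joined by the path just followed, in addition to the usual random ones. Its centered count should therefore be about one on average. If so, $\langle W-J,Z_h\rangle\approx n$, and Cauchy–Schwarz gives $\operatorname{err}(W)\gtrsim1/D$.

The weights could defeat this by favoring pairs with few other paths. Causal weights lack the information to do so. For arbitrary weights, we show that such a deficit stays visible after most links are discarded. A short description would then predict the positions of many random links, which is too unlikely.

### A.1 All Lemmas and Remarks

We use two published inequalities.

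**Matrix Chernoff** (Tropp, 2012). Let $A_k$ be independent positive semidefinite $N\times N$ matrices with $\|A_k\|\le b$ and $\|\sum_k\mathbb EA_k\|\le b$. Then $\Pr[\|\sum_kA_k\|\ge y]\le N2^{-y/b}$ for $y\ge6b$.

**Feige's inequality** (Feige, 2006). If $S$ is a finite sum of independent nonnegative variables, each of mean at most $\mu_0>0$, then $\Pr[S<\mathbb ES+\mu_0]\ge1/13$.

The next three lemmas assume $\kappa\le1$, which also holds in Theorem 4.3. Since $n_t\le bn_{t-1}$, all layers then have size at most $nb^h\le n^3$.

**Lemma A.1** (One Stage).

*(a) $\mathbb E H_t^\top H_t\preceq d_t'I$.*

*(b) For every sender $v$ and fixed vector $x$,*
$$\mathbb E\sum_wG_t(w,v)\big((H_tx)_w-x_v\big)^2\le 3b^2\|x\|^2/n_{t-1}.$$

*(c) Let $M_t$ be the maximum of $\|H_t\|^2$ and all in-degrees and out-degrees of $G_t$. Then $\mathbb EM_t\le\Delta$ and $\Pr[M_t>\Delta]\le1/n$.*

**Lemma A.2** (Counting Paths). *$\mathbb E\,\mathrm{OPT}\ge1/D-1/n$ and $\mathbb E\|Z_h\|_F^2\le nD$.*

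**Lemma A.3** (Causal Weights). *For causal weights there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma^2\le\kappa^2n^2$ and*
$$\langle W-J,Z_h\rangle\ge n-\Gamma\|W\|_F.$$

The last two lemmas use the hypotheses of Theorem 4.3 and the notation
$$m=n_r,\quad Z=Z_2,\quad N=G_2G_1,\quad q=\Delta^2/n,\quad\delta=\sqrt q\log^2n.$$
By enlarging the constant in that theorem, we may assume that $n$ is large and $\sqrt q\log^4n$ is small. We identify $G_3$ with its set of links $(i,v)$.

Call $Q=Q_3Q_2Q_1$ *$\nu$-sparse* if the factors are nonnegative and have the shapes of $G_3,G_2,G_1$, and each of their rows has at most $\nu$ nonzero entries and sum at most $2$. Put
$$F_Q(y)=\{(i,v):(QZ^\top)(i,v)\le-y\}.$$

**Lemma A.4** (Short Descriptions). *With probability at least $1-C/n$, both of the following hold.*

*(a) All in-degrees are at most $\Delta$, and $\|Z\|\le\Delta$. Entrywise, $|Z-N|\le q$ and $N\le\log n$.*

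*(b) For every integer $1\le\nu\le\Delta$ and every $\nu$-sparse $Q$, with $\theta=\delta/\nu$,*
$$|G_3\cap F_Q(\theta/2)|\le6p_3|F_Q(\theta/4)|+Cn\nu\log n.$$

**Lemma A.5** (Arbitrary Weights). *On the event of Lemma A.4, all weights with $\|W\|_F^2\le2/q$ satisfy*
$$\langle W-J,Z_3\rangle\ge(1-C\sqrt q\log^4n)\,n.$$

## B COMPLETE PROOF

### B.1 Proof of Theorem 4.3

**Lower bound.** Let $\varepsilon_1=C\sqrt q\log^4n<1$ be the loss in Lemma A.5, and work on the event of Lemma A.4. If $\mathrm{OPT}\le1/(qn)$, then (1) shows that a minimizer has $\|W\|_F^2\le2/q$. Lemma A.5 and Cauchy–Schwarz then give $n\,\mathrm{OPT}\,\|Z_3\|_F^2\ge(1-\varepsilon_1)^2n^2$. So, whether or not $\mathrm{OPT}\le1/(qn)$,
$$\mathrm{OPT}\ge\frac{(1-\varepsilon_1)^2}{qn+\|Z_3\|_F^2/n}>0.$$
This proves the probability bound.

For an event $E$ and a variable $Y>0$, Cauchy–Schwarz gives $\mathbb E[\mathbf 1_E/Y]\ge\Pr[E]^2/\mathbb EY$. By Lemma A.2,
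$$\mathbb E\,\mathrm{OPT}\ge\frac{(1-C/n)^2(1-\varepsilon_1)^2}{qn+D}.$$
Since $\sqrt q=C_0b\log n/\sqrt n$, this proves the lower bound when $D\ge\sqrt q\,n$. Otherwise, Lemma A.2 gives $\mathbb E\,\mathrm{OPT}\ge(1-\sqrt q)/D$ directly.

**Upper bound.** Use uniform weights. The rows of $W_1$ are independent, with mean $\mathbf 1^\top/n$ and total variance at most $1/b_{lr}$. Hence $\mathbb E\operatorname{err}(W_{TGL})\le\mathbb E\|(W_3W_2)[i]\|^2/b_{lr}$.

For $B\sim\mathrm{Bin}(a,p)$, the binomial theorem gives
$$\mathbb E\frac1{B+1}\le\frac1{(a+1)p},\qquad \mathbb E\frac1{(B+1)(B+2)}\le\frac1{(a+1)(a+2)p^2}.$$
The first bound gives $\mathbb E\|W_2[v]\|^2\le1/(mp_2)\le1/b_{rr}$.

Now fix $v\ne v'$. A third relay $u$ sends to both with probability at most $p_2^2$. Given that it does, each of their in-degrees is distributed as $2+\mathrm{Bin}(m-2,p_2)$. By Cauchy–Schwarz and the second bound,
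$$\mathbb E[W_2(v,u)W_2(v',u)]\le\frac1{m(m-1)}.$$
Each $u\in\{v,v'\}$ contributes at most $p_2/(mp_2)=1/m$, because its choices are independent of its own in-degree. So $\mathbb E\langle W_2[v],W_2[v']\rangle\le3/m$, and
$$\mathbb E\|(W_3W_2)[i]\|^2\le\frac1{b_{rr}b_{rl}}+\frac3m\le\frac{1+3b^2/n}{b_{rr}b_{rl}}.\qquad\square$$

### B.2 Proof of Theorem 4.4

If $D\le\kappa n$, Lemma A.2 gives the lower bound $(1-\kappa)/D$, which suffices. Otherwise, let $x=(\mathbb E\|W-J\|_F^2)^{1/2}$. Take expectations in Lemma A.3 and apply Cauchy–Schwarz on both sides. With (1) and Lemma A.2, this gives
$$x\sqrt{nD}\ge n-\kappa n(1+x).$$
Since $\kappa n\le\sqrt\kappa\sqrt{nD}$, we obtain $x\ge(1-\sqrt\kappa)\sqrt{n/D}$, as required.

Finally, $W=J$ forces $\Gamma\ge n$, which has probability at most $\kappa^2$. $\square$

### B.3 Proof of Theorem 4.5

**(a)** Consecutive layer sizes differ by a factor of at most $2r$, which gives the load bound. In each of the first $k$ stages, a given sender goes unpolled with probability at most $e^{-6r\log n/(2r)}=n^{-3}$. If every sender is polled, these stages preserve the total mass and the mass-weighted sum of models. The middle stage is complete, so each of its receivers obtains the exact average. The remaining stages copy it.

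**(b)** Designate $r=\lceil3(n/s)\log n\rceil\le4(n/s)\log n$ relays as roots. An output polls no root with probability at most $n^{-3}$.

Assign each non-root relay to a uniformly chosen root among those it sends to, if there is one. By symmetry, it is assigned to a given root with probability at least $1/(2r)$. Independently, it polls a given leaf with probability $s/n$. There are at least $n/2$ such relays, and they act independently. So the probability that no relay of a given root polls a given leaf is at most $e^{-s/(4r)}\le n^{-6}$.

With probability $1-o(1)$, none of these failures occurs. For each root, partition the leaves among its relays so that each leaf goes to a relay that polled it. Each relay averages its part, and the root weights it by the size of that part divided by $n$. Every output copies a root. All remaining rows may be chosen arbitrarily, and $W=J$.

**(c)** Let $P=G_h\cdots G_1$. All out-degrees equal $s+1$, so Algorithm 1 gives $W=\operatorname{diag}(P\mathbf 1)^{-1}P$. Also $W-J=W(I-J)$.

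If $x\perp\mathbf 1$, then $G_tx\perp\mathbf 1$ and $G_tx=(1-p_t)x+(H_t-I)x$. The columns of $H_t-I$ are independent and centered, with squared norms at most $s$. Thus $\mathbb E\|G_tx\|^2\le(s+1)\|x\|^2$, and $\mathbb E\|P(I-J)\|_F^2\le nD$.

Put $\eta=\sqrt{10\log n/s}$. By Chernoff's bound, all in-degrees are at least $(1-\eta)(s+1)$, except with probability $hn^{-4}$. In that case $P\mathbf 1\ge(1-\eta)^hD\mathbf 1$. Since $\operatorname{err}(W)\le1$ and $D\le n^2$,
$$\mathbb E\operatorname{err}(W)\le(1-\eta)^{-2h}/D+hn^{-4}=(1+o(1))/D.\qquad\square$$

### B.4 Proof of Lemma A.1

Drop the stage index and put $a=n_{t-1}$. The centered indicator of a uniform $s$-subset of an $a$-set has squared norm at most $s$ and covariance at most $(s/a)I$.

**(a)** For polling, sum this covariance bound over the $n_t$ rows. For gossip, $H-I$ has independent centered columns, so $\mathbb EH^\top H\preceq(1+s)I$.

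**(b)** For polling, condition on $G(w,v)=1$. Then $(Hx)_w-x_v=\langle\xi-p\mathbf 1,x\rangle$, where $\xi$ indicates a uniform $(s-1)$-subset of the other senders. The mean of $\xi-p\mathbf 1$ is $-p$ at $v$, and has absolute value at most $1/a$ elsewhere. Its squared norm is therefore at most $2p$. The covariance is at most $pI$, so the conditional second moment is at most $3p\|x\|^2$. Multiplying by $p$ and summing over $w$ gives $3n_tp^2\|x\|^2=3dd'\|x\|^2/a$.

For gossip, the entries of each row are independent. For $w\ne v$, given $G(w,v)=1$,
$$(Hx)_w-x_v=x_w-px_v+\sum_{u\ne v,w}H(w,u)x_u.$$
This has second moment at most $2x_w^2+3p\|x\|^2$. These receivers contribute at most $p(2+3s)\|x\|^2$ in total, and $w=v$ contributes at most $p\|x\|^2$. Conclude using $p\le(s+1)/a$.

**(c)** For polling, apply matrix Chernoff to the outer products of the rows of $H$. For gossip, apply it to those of the columns of $H-I$, whose means sum to at most $sI$. Each degree is constant, binomial, or one plus a binomial, and has mean at most $b$. Together these give $\Pr[M_t\ge y]\le Cn^3\,2^{-y/(Cb)}$ for $y\ge Cb$. Both claims follow for large $C_0$. $\square$

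### B.5 Proof of Lemma A.2

Let $P_i$ be the number of paths into output $i$, so that $\mathbb EP_i=D$. The probability vector $W[i]$ has at most $P_i$ nonzero entries. Hence $\|W[i]-J[i]\|^2\ge1/P_i-1/n$, and Jensen's inequality gives the first claim. Applying Lemma A.1(a) stage by stage gives $\mathbb E\|Z_h\|_F^2\le n\prod_td_t'=nD$. $\square$

### B.6 Proof of Lemma A.3

Put $A_t=W_t\cdots W_1$, $B_t=W_h\cdots W_{t+1}$ and $\pi_t=\mathbf 1^\top B_t$, with empty products equal to $I$. Define
$$S_t=\sum_w\pi_t(w)\langle A_t[w],Z_t[w]\rangle.$$
Then $S_0=n$ and $S_h=\langle W,Z_h\rangle$.

Fix $t$ and let $x^v=Z_{t-1}A_{t-1}[v]^\top$. Since $\pi_{t-1}=\pi_tW_t$,
$$S_t-S_{t-1}=\sum_{w,v}\pi_t(w)W_t(w,v)\big((H_tx^v)_w-x^v_v\big).$$
By Cauchy–Schwarz, $|S_t-S_{t-1}|^2\le V_tU_t$, where
$$V_t=\sum_{w,v}\pi_t(w)^2W_t(w,v)^2\|A_{t-1}[v]\|^2,\qquad U_t=\sum_{w,v}G_t(w,v)\frac{\big((H_tx^v)_w-x_v^v\big)^2}{\|A_{t-1}[v]\|^2}.$$

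A node of layer $t$ reaches at most $\rho_t=M_{t+1}\cdots M_h$ outputs, so $\pi_t(w)^2\le\rho_t\sum_iB_t(i,w)^2$. A sum of squares of nonnegative numbers is at most the square of their sum. Hence
$$V_t\le\rho_t\sum_{i,j}\sum_{w,v}\big(B_t(i,w)W_t(w,v)A_{t-1}(v,j)\big)^2\le\rho_t\|W\|_F^2.$$

By causality, $A_{t-1}$ and $Z_{t-1}$ are jointly independent of $G_t$. Lemma A.1(b,c) gives
$$\mathbb EU_t\le3b^2\,\mathbb E\|Z_{t-1}\|^2\le\Delta^{t+1}.$$
Also, $U_t$ is independent of $\rho_t$, and $\mathbb E\rho_t\le\Delta^{h-t}$. Thus $\mathbb E[\rho_tU_t]\le\Delta^{h+1}$.

Finally, $|\langle J,Z_h\rangle|\le\|Z_h\|\le\|Z_h\|\|W\|_F$ and $\mathbb E\|Z_h\|^2\le\Delta^h$. Take $\Gamma=\|Z_h\|+\sum_t\sqrt{\rho_tU_t}$ and apply Minkowski's inequality. $\square$

### B.7 Proof of Lemma A.4

We use a standard tail bound. Suppose a random set contains any $y$ prescribed elements with probability at most $p^y$. Then it meets a fixed set $F$ in at least $y$ elements with probability at most
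$$\binom{|F|}{y}p^y\le2^{-y}\qquad\text{for integers }y\ge6p|F|.\tag{2}$$

**(a)** Lemma A.1(c) gives the degree and norm bounds. Expanding the product,
$$N-Z=p_1G_2\mathbf 1\mathbf 1^\top+\bar G_2G_1-p_1\bar G_2\mathbf 1\mathbf 1^\top.$$
The first and third matrices have entries in $[0,b\Delta/n]$. By (2), all out-degrees of $G_1$ are at most $6mp_1+3\log n$, except with probability $1/n$. Since $n/m\le b$, we have $p_2\le b/m\le b^2/n$. So the second matrix has entries in $[0,(6+3\log n)b^2/n]$. For large $C_0$, this gives $|N-Z|\le q$.

Given $G_2$ with in-degrees at most $\Delta$, each entry of $N$ is binomial with mean at most $q\le1$. It exceeds $\log n$ with probability at most $1/\lceil\log n\rceil!=n^{-\omega(1)}$.

**(b)** Fix $G_1,G_2$ satisfying (a). Round the entries of the factors of $Q$ down to multiples of $n^{-4}$, and call the resulting product $Q'$. Each row of each factor changes by at most $n^{-3}$ in $\ell_1$ norm. So each entry of $QZ^\top$ changes by at most $Cn^{-3}\log n$. This is at most $\theta/8$, because $\theta\ge\delta/\Delta\ge n^{-1/2}$. Hence
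$$F_Q(\theta/2)\subseteq F_{Q'}(3\theta/8)\subseteq F_Q(\theta/4).$$
There are at most $2^{Cn\nu\log n}$ possible middle sets, and this family does not depend on $G_3$. Any $y$ pairs all belong to $G_3$ with probability at most $p_3^y$. Apply (2) to each middle set $F$, with $y=\lceil6p_3|F|+C'n\nu\log n\rceil$ and $C'$ large. A union bound over the family and over $\nu$ finishes the proof. $\square$

### B.8 Proof of Lemma A.5

Fix the links and the weights. All randomness in this proof is auxiliary.

**Reduction to deficits.** Put $\Phi=WZ^\top$. Since $H_1\mathbf 1=0$, we have $\langle J,Z_3\rangle=0$. Therefore
$$\langle W-J,Z_3\rangle=\sum_{(i,v)\in G_3}\Phi(i,v)-p_3\sum_{i,v}\Phi(i,v).$$
The last term has absolute value at most $p_3\sqrt{nm}\,\|\Phi\|_F\le b\Delta\sqrt{2/q}\le n\sqrt{2q}$.

Let $c_v=(W_2W_1)[v]$, and split
$$\Phi(i,v)=W_3(i,v)\langle c_v,Z[v]\rangle+\Psi(i,v),\qquad\Psi(i,v)=\sum_{u\ne v}W_3(i,u)\langle c_u,Z[v]\rangle.$$
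The probability vector $c_v$ is supported where $N[v]\ge1$, so $\langle c_v,Z[v]\rangle\ge1-q$. The first parts therefore sum to at least $(1-q)n$ over $G_3$. It remains to prove
$$\sum_{(i,v)\in G_3}\max\{-\Psi(i,v),0\}\le C\delta n\log^2n.\tag{3}$$

**Splitting at one scale.** Fix an integer $1\le\nu\le\Delta$ and put $\theta=\delta/\nu$. Write $W_t=W_t^++W_t^-$, where $W_t^+$ keeps the entries larger than $1/\nu$. Then $W$ is the sum of three products $XLR$:

| $r$ | $X$ | $L$ | $R$ |
|---|---|---|---|
| 1 | $I$ | $W_3^-$ | $W_2W_1$ |
| 2 | $W_3^+$ | $W_2^-$ | $W_1$ |
| 3 | $W_3^+W_2^+$ | $W_1$ | $I$ |

In each case, $X$ and $L$ have row sums at most one and $R$ is stochastic. Put $\Psi_r=XLRZ^\top$ for $r=2,3$, and
$$\Psi_1(i,v)=\sum_{u\ne v}W_3^-(i,u)\langle c_u,Z[v]\rangle.$$
Then $\Psi=\Psi_1+\Psi_2+\Psi_3$ outside the support of $W_3^+$, which has at most $n\nu$ elements.

Fix $r$. Call a link of $G_3$ *deficient* if $\Psi_r\le-\theta$ there, and let $g$ be the number of deficient links. We claim that
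$$\theta g\le C\delta n\log n.\tag{4}$$
Since $Z\ge-q$ entrywise, $\Psi_r\ge-q$. We may therefore assume $\theta\le q$.

**The sparse copy.** For each row $w$ of $L$, make $\nu$ independent draws. A draw returns a link $(w,u)$ of that stage with probability
$$\sigma_{wu}=\tfrac12L(w,u)+\tfrac1{2\Delta},$$
and returns nothing with the remaining probability. This is well defined because in-degrees are at most $\Delta$. Starting from $\hat L=0$, each draw of $(w,u)$ adds $L(w,u)/(\nu\sigma_{wu})\le2/\nu$ to $\hat L(w,u)$. Thus $\mathbb E\hat L=L$.

Independently, let each row of $\hat R$ be the empirical distribution of $\nu$ independent draws from the same row of $R$. Then $Q=X\hat L\hat R$ is $\nu$-sparse. Its factors in the three cases are $(\hat L,I,\hat R)$, $(W_3^+,\hat L,\hat R)$ and $(W_3^+,W_2^+,\hat L)$. Put
$$\Phi'=X\hat LRZ^\top,\qquad\hat\Phi=QZ^\top.$$

**Step 1: Few entries of $\Phi'$ are large.** The draws are independent, and $1/\sigma_{wu}\le2\Delta$. So
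$$\mathbb E\|X\hat LR\|_F^2\le\|XLR\|_F^2+\frac{2\Delta}\nu\sum_{i,w,u}X(i,w)^2L(w,u)^2\|R[u]\|^2.$$
By nonnegativity, the sum is at most $\|XLR\|_F^2\le\|W\|_F^2\le2/q$. Hence $\mathbb E\|\Phi'\|_F^2\le6\Delta^3/(q\nu)=6n\Delta/\nu$, and
$$\mathbb E\,\#\{(i,v):\Phi'(i,v)\le-\theta/8\}\le\frac{384\,n\Delta}{\delta\theta}.\tag{5}$$

**Step 2: Deficient links stay visible.** Fix a deficient link $(i,v)$. Let $\Psi'$ equal $\Phi'(i,v)$, except that for $r=1$ the draws of $(i,v)$ itself contribute zero. Then $\mathbb E\Psi'=\Psi_r(i,v)\le-\theta$.

Each draw in row $w$ contributes at least $-2qX(i,w)/\nu$ to $\Psi'$. Adding $2qX(i,w)/\nu$ to each contribution gives independent nonnegative variables whose means total at most $2q$. They come in groups of $\nu$ with a common distribution, so each has mean at most $2q/\nu\le\theta/4$. Feige's inequality gives
$$\Pr[\Psi'\le-3\theta/4]\ge1/13.$$
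We have $\Psi'=\Phi'(i,v)$ unless $r=1$ and $(i,v)$ was drawn, and at most $n\nu$ links are drawn. Therefore
$$\mathbb E\,\#\{(i,v)\in G_3:\Phi'(i,v)\le-3\theta/4\}\ge g/13-n\nu.\tag{6}$$

**Step 3: Sampling $R$ changes little.** We show that each pair $(i,v)$ satisfies
$$|\hat\Phi(i,v)-\Phi'(i,v)|\le\tfrac1{10}\big(|\Phi'(i,v)|+\theta\big)\tag{7}$$
with probability at least $1-n^{-3}$. For $r=3$, the left side is zero.

For $r=1,2$, all $\sigma_{wu}$ are at most $1/\nu$. Except with probability $n^{-\omega(1)}$, no link is drawn more than $\log n$ times. Condition on such an outcome. The vector $y=(X\hat L)[i]$ then has entries at most $2\log n/\nu$ and sum at most $2$.

A draw of $j$ from $R[u]$ contributes $y_u(Z(v,j)+q)/\nu$ to $\hat\Phi(i,v)+q\|y\|_1$. These contributions are independent and lie in $[0,\beta]$, where $\beta=4\log^2n/\nu^2$. Their total mean is
$$\mu=\Phi'(i,v)+q\|y\|_1\le|\Phi'(i,v)|+2q.$$
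By Bernstein's inequality, their sum is within $C(\sqrt{\mu\beta\log n}+\beta\log n)$ of $\mu$, except with probability $n^{-4}$. Our choice of $\delta$ gives
$$\beta\log n=\frac{4\theta^2}{q\log n}\le\frac{4\theta}{\log n}.$$
The deviation is thus at most $C(|\Phi'(i,v)|+\theta)/\sqrt{\log n}$, which proves (7) for large $n$.

**Step 4: Comparing the counts.** Under (7), $\Phi'\le-3\theta/4$ implies $\hat\Phi\le-\theta/2$. Likewise, $\Phi'>-\theta/8$ implies $\hat\Phi>-\theta/4$. From (5) and (6),
$$\mathbb E|G_3\cap F_Q(\theta/2)|\ge\frac g{13}-n\nu-1,\qquad\mathbb E|F_Q(\theta/4)|\le\frac{384\,n\Delta}{\delta\theta}+1.$$
Lemma A.4(b) holds for every outcome of $Q$, so we may take its expectation. Using $p_3\le\Delta/n$, $\Delta^2=qn$ and $\nu\theta=\delta$, we get
$$\theta g\le C\big(qn/\delta+\delta n\log n\big).$$
Since $q\le\delta^2$, this is (4).

**Summing the scales.** Apply (4) for $r=1,2,3$, and add the at most $n\nu=\delta n/\theta$ links in the support of $W_3^+$. This shows that at most $C\delta n\log n/\theta$ links have $\Psi\le-3\theta$. Links with $-\Psi\in[3\theta,6\theta]$ thus contribute at most $C\delta n\log n$ to (3).

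Let $\nu$ range over the $O(\log n)$ powers of two in $[1,\Delta]$. Since $-\Psi\le q\le6\delta$, these intervals cover every link with $-\Psi\ge6\delta/\Delta$. The other links contribute at most $nb_{rl}\cdot6\delta/\Delta\le6\delta n$. This proves (3) and the lemma. $\square$
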